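# A Cubic Sampling Threshold for Initialization-Free ℓ₁ Coordinate Descent in Gaussian Phase Retrieval of Flat Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse phase retrieval seeks a $K$-sparse signal in $\mathbb C^N$ from $M$ intensities. Zeng and So proposed solving it by exact coordinate descent (CD) on an $\ell_1$-regularized quartic polynomial. We determine how many noiseless Gaussian measurements this method needs to succeed from every initial value. For flat signals, whose largest entry is $O(K^{-1/2})$ times their norm, and $K\le N^{1/4-\gamma}$ with fixed $\gamma>0$, the answer is of order $K^3\log N$.

If $\max\{K,\log N\}\le M\le cK^3\log N$, then for any regularization factor, even one chosen from the intensities, there is with high probability an open set far from the signal that CD never leaves. If $M\ge CK^3\log N$ and the factor is suitably chosen, then with high probability every coordinate-wise minimum is close to the signal. Randomized CD then recovers the signal approximately from any start.

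## I. Introduction

Phase retrieval asks for a signal given only the squared magnitudes of linear measurements. For Gaussian sampling vectors, its least squares formulation is well understood. Gradient descent succeeds after a spectral initialization [2], and $O(N\log^3N)$ measurements remove all spurious local minima [3].

Fewer measurements suffice for a $K$-sparse signal. Thresholded gradient methods need $O(K^2\log N)$ samples when they are specially initialized [4], [5]. If the largest entry of the normalized signal has modulus $\mu$, better initializations reduce this to $K\mu^{-2}$ up to logarithms [6], [7]. On the negative side, Li and Voroninski [8] proved that a class of convex relaxations needs about $K^2$ samples.

Zeng and So [1] took a different route. Along a real coordinate, the least squares loss is a quartic polynomial, so it can be minimized globally, even with an $\ell_1$ penalty. They called this step fourth-order soft-thresholding (FOST), and built from it cyclic and randomized methods, $\ell_1$-CCD and $\ell_1$-RCD. Their simulations show large savings in samples for sparse signals. Their theory, which includes convergence to stationarity from arbitrary initial values, covers only the unregularized problem. We ask how far the sample size can be reduced if the sparse methods are to find the signal from arbitrary initial values.

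The lower bound of [8] does not apply to this nonconvex problem. Exhibiting bad local minima, as done for sparse regression in [9], is not enough either, because FOST can jump out of a local minimum. The relevant objects are coordinate-wise minima. Beck and Eldar [10] and Hazimeh and Mazumder [11] showed that, in cardinality-constrained and $\ell_0$-penalized problems, these form a smaller class than stationary points. To our knowledge, no sampling threshold for them has been established for the objective of [1].

Our contributions, all for noiseless complex Gaussian measurements and all holding with high probability, are the following.

(i) *Lower bound.* Let $\max\{K,\log N\}\le M\le N^{1-\gamma}/K$. If $M\le c\mu^{-6}\log N$, then for any regularization factor chosen from the signal and the intensities, an open set far from the signal traps CD under every selection rule (Theorem 1).

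(ii) *Matching upper bound.* If $M\ge C(\mu^{-6}+K\mu^{-2})\log N$ and the factor is suitably chosen, every coordinate-wise minimum is within $\mu/10$ of the signal (Theorem 2). For flat signals with $K\le N^{1/4-\gamma}$, the threshold is therefore of order $K^3\log N$, a factor $K$ above that of specially initialized methods.

(iii) *Role of exact minimization.* For $M$ in the first range of (i), $\mu\to0$, and any normalized regularization factor $\lambda\le1/10$, there is a nonzero strict local minimum that vanishes on the true support (Corollary 1). Above the threshold, with $\lambda$ as in (ii), the jumps of FOST escape from it.

Section II formulates the problem, and Section III collects uniform estimates. The lower and upper bounds are proved in Sections IV and V. Section VI concludes.

We write ${\rm j}=\sqrt{-1}$, and $(\cdot)^*$ and $(\cdot)^H$ for the conjugate and the Hermitian transpose. The Euclidean norm is $\|\cdot\|$. Products, powers and moduli of vectors in $\mathbb C^M$ are entrywise, with
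$$\langle f\rangle=M^{-1}\sum_m f_m,\qquad \|f\|_{(p)}=\langle|f|^p\rangle^{1/p}.$$
"With high probability" (w.h.p.) and $o(1)$ refer to $N\to\infty$ along any sequence of parameters satisfying the stated assumptions. The constant $C$ may change from line to line. In the proofs it never depends on the small constant $c$.

## II. CD for Sparse Phase Retrieval

### A. Problem Formulation

Let $x\in\mathbb C^N$ be a fixed unit vector with support $S$ of size $K$, and let $\mu=\max_n|x_n|$. The matrix $A\in\mathbb C^{M\times N}$ has i.i.d. $\mathcal{CN}(0,1)$ entries, and we observe $b=|Ax|^2$. The recovery error is ${\rm dist}(z,x)=\min_\phi\|z-e^{{\rm j}\phi}x\|$. Throughout, $M\ge\log N$ and
$$\varepsilon=\sqrt{(\log N)/M}.$$

As in [1], real and imaginary parts are separate coordinates. Let $\mathcal D=\{e_n,{\rm j}e_n:1\le n\le N\}$, split into $\mathcal D_S$ (where $n\in S$) and $\mathcal D_0$ (where $n\notin S$). Put $z_d={\rm Re}(d^Hz)$ and $\|z\|_1=\sum_{d\in\mathcal D}|z_d|$. The objective is
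$$G(z)=F(z)+\lambda\|z\|_1,\qquad F(z)=\tfrac14\langle(|Az|^2-b)^2\rangle,\qquad\lambda>0.$$
Up to scaling, this is the objective of [1, Sec. IV] with $\tau=4M\lambda$.

### B. Coordinate Minimization

An *update* along $d\in\mathcal D$ replaces $z$ by a global minimizer of $G$ on $z+\mathbb Rd$. The $\ell_1$-CCD chooses $d$ cyclically, and the $\ell_1$-RCD chooses it uniformly at random. With $u=Az$, $v=Ad$ and $w=(|u|^2-b)u$, we have
$$F(z+td)-F(z)=p_1t+p_2t^2+p_3t^3+p_4t^4,\tag{1}$$
where
$$p_1={\rm Re}\langle w^*v\rangle,\qquad p_3=\langle|v|^2{\rm Re}(u^*v)\rangle,\qquad p_4=\tfrac14\langle|v|^4\rangle,$$
$$\begin{aligned}p_2&=\tfrac12\langle(|u|^2-b)|v|^2\rangle+\langle({\rm Re}\,u^*v)^2\rangle\\&=\langle(|u|^2-\tfrac b2)|v|^2\rangle+\tfrac12{\rm Re}\langle(u^*v)^2\rangle .\end{aligned}$$

The cubic law originates in the identity
$$\min_{t>0}\,(qt^2+\lambda/t)=3(q\lambda^2/4)^{1/3},\qquad q>0.\tag{2}$$
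Informally, (2) says that a zero coordinate with little slope jumps only if its negative curvature exceeds about $\lambda^{2/3}$. The signal supplies curvature of order $\mu^2$, while overfitting is avoided only if $\lambda\gtrsim\varepsilon$. Both requirements can be met only if $\varepsilon\lesssim\mu^3$.

### C. Coordinate-Wise Minima

We call $z$ a *coordinate-wise (CW) minimum* if $G(z+td)\ge G(z)$ for all $d\in\mathcal D$ and $t\in\mathbb R$. Such a point is stationary:
$$\partial_dF(z)=-\lambda\xi_d,\qquad|\xi_d|\le1,\qquad\xi_dz_d=|z_d|.\tag{3}$$
Write $Q=\langle|u|^4\rangle$, $B=\langle b|u|^2\rangle$ and $R=\|z\|_1$. Multiplying (3) by $z_d$, summing, and using the Cauchy–Schwarz inequality gives
$$B=Q+\lambda R,\qquad Q\le\langle b^2\rangle,\qquad\lambda R\le\langle b^2\rangle.\tag{4}$$
This uses (3) only for the nonzero coordinates. W.h.p., $\langle b\rangle=1+O(\varepsilon)$ and $\langle b^2\rangle=2+O(\varepsilon)$, and both errors are $o(1)$.

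*Lemma 1:* From any initial value, the iterates of $\ell_1$-RCD are bounded, and almost surely all their accumulation points are CW minima.

*Proof:* The function $G$ is continuous and coercive, and it never increases along the iterates. Hence the iterates are bounded, and the gains $G(z)-\min_tG(z+td)$ are continuous in $z$. The conditional expected decrease in one iteration is the average of the $2N$ gains. Since $G\ge0$, these averages are almost surely summable. Every gain therefore tends to zero. □

## III. Uniform Estimates

The first estimate is Schechtman's deviation inequality [12], [13, Sec. 11.1], specialized to the $\ell_1$ ball. We recall the argument in order to cover complex matrices.

*Lemma 2:* Let $W$ have $M$ rows, at most $2N$ columns, and i.i.d. $\mathcal{CN}(0,1)$ or $\mathcal N(0,\frac12)$ entries. Let $g$ be distributed as one column. Let $\Phi\le\|\cdot\|_{(2)}$ be a seminorm over the same field. Then ${\rm Var}\,\Phi(g)\le C/M$. For $k\ge1$, with probability at least $1-N^{-k}$,
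$$\big|\Phi(Wz)-\|z\|\,\mathbb E\Phi(g)\big|\le C\sqrt k\,\varepsilon\|z\|_1\quad\text{for all }z.$$

*Proof:* The variance bound follows from Gaussian concentration. Let $X_z=\Phi(Wz)-\|z\|\mathbb E\Phi(g)$.

For unit vectors $z,z'$, rotate the phase of $z'$ so that $z^Hz'\ge0$. This preserves $X_{z'}$ and does not increase $\|z-z'\|$. Now $f=W(z+z')/2$ and $f'=W(z-z')/2$ are independent. Given $f$, the increment $\Phi(f+f')-\Phi(f-f')$ is an odd, $2/\sqrt M$-Lipschitz function of $f'$. Its sub-Gaussian norm is thus at most $C\|z-z'\|/\sqrt M$. Homogeneity and the concentration of $\Phi(g)$ extend this bound to all $z,z'$.

Talagrand's comparison inequality [13, Sec. 8.6] bounds $\mathbb E\sup_T|X_z|$, for a symmetric set $T\ni0$, by $C/\sqrt M$ times the Gaussian width of $T$. For the unit $\ell_1$ ball this gives $C\varepsilon$. The supremum is $M^{-1/2}$-Lipschitz in $W$, so Gaussian concentration finishes the proof. □

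*Lemma 3:* Fix a unit vector $d\in\mathbb C^N$ and a constant $C_0$, and let $v=Ad$. W.h.p., the following holds for every $h$ with $d^Hh=0$ for which $\|h\|$, $\|Ah\|_{(4)}$ and $\delta=\varepsilon\|h\|_1$ are at most $C_0$:
$$\begin{aligned}\langle|v|^2v^*Ah\rangle&=O(\delta),\\ \langle({\rm Re}\,v^*Ah)^2\rangle&=\tfrac12\|h\|^2+O(\delta),\\ \langle|v|^2|Ah|^2\rangle&=\|h\|^2+O(\delta).\end{aligned}$$

*Proof:* Let $\tilde A=A(I-dd^H)+gd^H$, where $g$ is an independent standard Gaussian vector. Then $\tilde A$ is a standard Gaussian matrix independent of $v$, and $Ah=\tilde Ah$. Condition on $v$. W.h.p., $\langle|v|^{16}\rangle\le C$ and $\langle|v|^2\rangle=1+O(\varepsilon)$.

The first quantity is a linear form in $h$ with Gaussian coefficients of variance $O(1/M)$. W.h.p. all these coefficients are $O(\varepsilon)$.

For the second, write ${\rm Re}(v^*\tilde Ah)=|v|\,W\bar h$. Here $\bar h\in\mathbb R^{2N}$ lists the real coordinates of $h$, and $W$ has i.i.d. $\mathcal N(0,\frac12)$ entries. Let $\chi_k$ be the indicator of $k-1\le|v|^2<k$, and set
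$$\Phi_k(f)^2=\langle\chi_k|v|^2f^2\rangle,\qquad\pi_k=\langle\chi_k|v|^2\rangle\le Ck^{-7}.$$
Apply Lemma 2, including its variance bound, to $\Phi_k/\sqrt k$ with parameter $k$. W.h.p., for all $k$ and $h$,
$$\big|\Phi_k(W\bar h)-\|h\|\sqrt{\pi_k/2}\big|\le Ck\delta .$$
Square and sum over $k\le T=\lceil\delta^{-1/3}\rceil$. The result is
$$\tfrac12\|h\|^2+O(\delta+T^3\delta^2+T^{-6})=\tfrac12\|h\|^2+O(\delta).$$
The remaining entries contribute at most
$$\langle|v|^4\mathbf 1_{|v|^2\ge T}\rangle^{1/2}\|Ah\|_{(4)}^2\le CT^{-3}\le C\delta.$$
Adding the second estimate for $h$ and for ${\rm j}h$ gives the third. □

For the fourth moment we need only a lower bound.

*Lemma 4:* W.h.p., every $z=\alpha x+h$ with $x^Hh=0$ satisfies
$$\|Az\|_{(4)}\ge2^{1/4}\|z\|-C\varepsilon(|\alpha|+\|h\|_1).$$

*Proof:* Define
$$\Phi(u)=\max\{|\langle f^*u\rangle|:\|f\|_{(4/3)}\le1,\ \|f\|_{(2)}\le2\}.$$
Then $\Phi\le\|\cdot\|_{(4)}$ and $\Phi\le2\|\cdot\|_{(2)}$. For a standard Gaussian $g$, the vector $f=|g|^2g/\|g\|_{(4)}^3$ is feasible w.h.p., because $\|f\|_{(2)}\to\sqrt6/2^{3/4}<2$.

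Hence, with probability at least $1/2$, $\Phi(g)=\|g\|_{(4)}\ge2^{1/4}-C/\sqrt M$. The variance bound yields $\mathbb E\Phi(g)\ge2^{1/4}-C/\sqrt M$. Now apply Lemma 2 to $\Phi/2$, the matrix $[Ax,\tilde A]$ and the vector $(\alpha,h)$, with $\tilde A$ defined as above for $d=x$. □

## IV. Lower Bound on the Sample Size

In this section we fix $\gamma\in(0,1)$ and assume
$$\max\{K,\log N\}\le M\le N^{1-\gamma}/K.\tag{5}$$
The factor $\lambda>0$ may be any measurable function of $x$ and $b$.

Let $\mathcal Z$ be the set of global minimizers of $G$ among the vectors that *vanish on $S$*, and let $V$ be the minimum value. We will show that no coordinate in $\mathcal D_S$ can move from a point of $\mathcal Z$. This resembles the primal-dual witness argument for the Lasso [14], applied to the complement of the support. Checking slopes does not suffice here, since jumps of every length must be excluded.

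### A. Columns Outside the Support

The next lemma is a version of the classical inradius bound for Gaussian polytopes, which goes back to Gluskin; see [15]. Put $\ell=\log K+\frac\gamma2\log N$.

*Lemma 5:* W.h.p.,
$$\max_{d\in\mathcal D_0}|{\rm Re}\langle f^*Ad\rangle|\ge\sqrt{\ell/M}\,\|f\|_{(2)}\quad\text{for all }f\in\mathbb C^M.$$
Consequently, every $f\in\mathbb C^M$ equals $Az'$ for some $z'$ that vanishes on $S$ and has $\|z'\|_1\le\sqrt{M/\ell}\,\|f\|_{(2)}$.

*Proof:* Fix $f$ with $\|f\|=1$. The variables ${\rm Re}(f^HAe_n)$, $n\notin S$, are independent. Each exceeds $\sqrt\ell+1$ with probability $N^{-\gamma/2-o(1)}/K$. By (5), the probability that none does is at most $\exp(-MN^{\gamma/2-o(1)})$.

Take a union bound over a $1/N$-net of the unit sphere, of size at most $(3N)^{2M}$. W.h.p. all columns have norm at most $N$, so passing from the net to the sphere costs at most $1$. This proves the first claim. The second follows by comparing support functions. □

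*Lemma 6:* Let $s=\lceil M^{4/5}\rceil$. W.h.p., every set $J\subset\mathcal D$ of $s$ coordinates from distinct entries satisfies
$$\Big\|\frac1s\sum_{d\in J}(|Ad|^2-1)\Big\|_{(2)}+\Big\|\frac1s\sum_{d\in J}(Ad)^2\Big\|_{(2)}\le C\Big(M^{-2/5}+\frac{\log N}{\sqrt M}\Big).$$

*Proof:* Project each entry of $A$ onto the disc of radius $L=2\sqrt{\log N}$. W.h.p. this changes nothing. After projection, each of the two norms has mean $O(s^{-1/2})$ and is a $2L/\sqrt{sM}$-Lipschitz function of $A$. Apply Gaussian concentration and a union bound over at most $(2N)^s$ sets. □

### B. The Restricted Minimizer

*Lemma 7:* Almost surely, $\mathcal Z$ is finite and its elements differ only by a global phase.

*Proof:* Condition on $b$, and let $A_0$ consist of the columns outside $S$. The minimizers lie in the fixed compact set $\lambda\|z\|_1\le G(0)$. Hence $V$ is locally Lipschitz in $A_0$, and so it is almost surely differentiable at $A_0$. Its gradient then equals $\nabla_{A_0}G=wz^H/M$ for every $z\in\mathcal Z$.

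The real inner product of this gradient with $A_0$ is $Q-B=-\lambda R$, so all minimizers have the same $R$. By (4), $V=G(0)-Q/4+\lambda R/2$, so they also have the same $Q$.

If $R=0$, then $\mathcal Z=\{0\}$. Otherwise $wz^H\ne0$, so the minimizers are proportional, and their common $Q>0$ forces factors of modulus one. Finally, $\phi\mapsto\|e^{{\rm j}\phi}z\|_1$ is piecewise strictly concave, so it has finitely many minimizers in $[0,2\pi)$. □

For $z\in\mathcal Z$, define
$$U=\langle|u|^2\rangle,\qquad\kappa=U-\tfrac12\langle b\rangle.$$
Set $\beta=0.95$ if $K\le N^{\gamma/1000}$, and $\beta=\gamma/5$ otherwise.

*Lemma 8:* Suppose also that $\mu^2\log M=o(\log N)$. W.h.p., for all $z\in\mathcal Z$ and $d\in\mathcal D_S$, the coefficients in (1) satisfy
$$|p_1|\le(1-\beta)\lambda,\qquad p_2\ge\kappa-C\mu^2-CM^{-2/5},$$
$$|p_3|\le M^{-2/5},\qquad p_4=\tfrac12+o(1).$$

*Proof:* Condition on $b$ and $A_0$, which determine $\mathcal Z$, and fix $z\in\mathcal Z$. We may assume $\max_mb_m\le2\log M$ and $\langle b^2\rangle\le3$. The entries of $y=Ax$ still have independent uniform phases. For $n\in S$,
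$$v=Ae_n=x_n^*y+\sqrt{1-|x_n|^2}\,g_n,$$
where $g_n$ is standard Gaussian and independent of $(y,A_0)$. All bounds below are invariant under a phase change of $u$ or $v$. They therefore cover all of $\mathcal Z$, and ${\rm j}e_n$ as well as $e_n$.

Stationarity on $\mathcal D_0$ and Lemma 5 give $\|w\|_{(2)}\le\lambda\sqrt{M/\ell}$. Thus $\langle w^*g_n\rangle$ is complex Gaussian with variance at most $\lambda^2/\ell$, and w.h.p.
$$\max_{n\in S}|\langle w^*g_n\rangle|\le\lambda\sqrt{(\log K+\log\log N)/\ell}.$$
The second moment of $\mu\langle w^*y\rangle$ is at most $2\mu^2\lambda^2(\log M)/\ell=o(\lambda^2)$. So, w.h.p.,
$$|p_1|/\lambda\le\sqrt{(\log K)/\ell}+o(1).$$
If $K\le N^{\gamma/1000}$, the square root is below $0.045$. In all cases $K^2\le N$, so it is at most $(1+\gamma)^{-1/2}\le1-\gamma/4$. This proves the bound on $p_1$.

Next, the conditional mean of $\langle(|u|^2-b/2)|v|^2\rangle$ is
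$$\kappa+|x_n|^2\langle(|u|^2-b/2)(b-1)\rangle\ge\kappa-C\mu^2,$$
by (4). The averages $\langle(u^*v)^2\rangle$ and $\langle|v|^2u^*v\rangle$ have conditional mean zero.

Each of these three is an average of independent terms, whose coefficient vector is bounded in $\|\cdot\|_{(2)}$ by (4). The Marcinkiewicz–Zygmund inequality bounds its centered $L^{30}$ norm by $C(\log M)^{3/2}/\sqrt M$. A deviation larger than $M^{-2/5}$ thus has probability at most $M^{-3+o(1)}$. The same holds for $\langle|v|^4\rangle$ without conditioning. A union bound over the $K\le M$ indices completes the proof. □

It remains to bound $\kappa$ from below. Coordinate-wise minimality on $\mathcal D_0$ alone would allow $\kappa$ to lie at the jump threshold, where a tiny contribution from the signal could trigger a jump. We obtain a strict margin from global minimality. Put $c_1=\sqrt\gamma/100$ and $q_0=0.45\beta^2$.

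*Lemma 9:* There is $\lambda_0=\lambda_0(\gamma)>0$ such that, w.h.p.:

(a) if $\lambda\le c_1\varepsilon$, then $\kappa\ge1/5$;

(b) if $c_1\varepsilon<\lambda\le\lambda_0$, then $\kappa\ge-\big(3(q_0/4)^{1/3}+o(1)\big)\lambda^{2/3}$.

*Proof:* (a) Apply Lemma 5 with $f=\sqrt b$. It gives a vector $z'$ vanishing on $S$ with $F(z')=0$ and
$$G(z')\le c_1\sqrt{2\langle b\rangle/\gamma}\le1/64.$$
Hence $F(z)\le1/64$, that is, $\||u|^2-b\|_{(2)}\le1/4$. It follows that $\kappa\ge\langle b\rangle/2-1/4\ge1/5$.

(b) Here $\lambda^{2/3}\ge c_1^{2/3}M^{-1/3}$, so $M^{-2/5}=o(\lambda^{2/3})$. We may assume $\kappa<0$. We compare $z$ with the vectors $\rho z\pm td$, where $0\le\rho\le1$, $t>0$ and $d\in\mathcal D_0$. By (4),
$$G(\rho z)-G(z)=\tfrac Q4(1-\rho^2)^2-\tfrac{\lambda R}2(1-\rho)^2\le\tfrac Q4(1-\rho^2)^2.$$

Average (1), taken at $\rho z$, over both signs and all $d\in\mathcal D_0$. The odd powers of $t$ cancel. The terms $(u^*v)^2$ cancel between $e_n$ and ${\rm j}e_n$. By Chebyshev's inequality, w.h.p. the average of $|Ad|^2$ is within $N^{-2/5}$ of the all-ones vector in $\|\cdot\|_{(2)}$, and the average of $p_4$ is $\frac12+o(1)$. Minimality of $z$ therefore gives
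$$0\le\tfrac Q4(1-\rho^2)^2+\big(\kappa-(1-\rho^2)U+o(\lambda^{2/3})\big)t^2+\big(\tfrac12+o(1)\big)t^4+\lambda t.\tag{6}$$

Taking $\rho=1$ and $t=\lambda^{1/3}$ shows that $\kappa\ge-2\lambda^{2/3}$. By choosing $\lambda_0$ small, we can thus make $U$ as close to $1/2$ as needed. Note that $Q\ge U^2$, and define
$$q=\tfrac12-U^2/Q .$$

*Case 1: $q\le q_0$.* Take $t=(\lambda/(2q_0))^{1/3}$ and $1-\rho^2=2Ut^2/Q$, which is at most $1$ for small $\lambda_0$. Dividing (6) by $t^2$ gives
$$-\kappa\le q_0t^2+\lambda/t+o(\lambda^{2/3}).$$
This $t$ attains the minimum in (2), so (b) follows.

*Case 2: $q>q_0$.* Since $Q\le2+o(1)$, we have $q\le0.38$. If $\beta=0.95$, then $q_0>0.4$. So this case forces $K>N^{\gamma/1000}$, and in particular $\log N=M^{o(1)}$. Moreover, $Q>2U^2(1+2q_0)$. For $U$ close enough to $1/2$, this gives
$$B-U\ge Q-U\ge q_0/2.\tag{7}$$

We claim that $z$ has at least $s=\lceil M^{4/5}\rceil$ nonzero entries. Otherwise, $\varepsilon R\le\varepsilon\sqrt{2s}\,\|z\|=o(1)\|z\|$. Lemma 2 with $\Phi=\|\cdot\|_{(2)}$ then gives $U=(1+o(1))\|z\|^2$. Lemma 3 with $d=x$ and $h=z$ gives $B=\|z\|^2+o(1)$. Together these contradict (7).

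Choose a set $J$ of $s$ nonzero coordinates of $z$ from distinct entries. Along each of them the penalty is locally linear, so minimality implies $p_2\ge0$. Average the second expression for $p_2$ over $J$. By the Cauchy–Schwarz inequality, (4) and Lemma 6,
$$0\le\kappa+CM^{-2/5}.$$
Thus $\kappa\ge-o(\lambda^{2/3})$, which proves (b). □

### C. An Open Set That Traps CD

*Theorem 1:* For each $\gamma\in(0,1)$ there is $c=c(\gamma)>0$ with the following property. Assume (5) and
$$M\le c\,\mu^{-6}\log N,$$
and let $\lambda>0$ be any measurable function of $x$ and $b$. W.h.p., there is an open set $\Omega\subset\mathbb C^N$ such that:

(i) $\Omega$ contains a CW minimum;

(ii) every update, along any coordinate and with any tie-breaking, maps $\Omega$ into itself;

(iii) ${\rm dist}(z,x)\ge1/2$ for all $z\in\Omega$.

If $\lambda\le4\mu$, then in addition every update from $\Omega$ along a coordinate in $\mathcal D_S$ sets that coordinate to zero.

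*Proof:* If $\lambda>4\mu$, take $\Omega=\{G<1\}$. Since $G(0)=\frac12+o(1)$, this set contains a global minimizer of $G$, and it is invariant. On it, $|x^Hz|\le\mu\|z\|_1<1/4$. Hence ${\rm dist}^2(z,x)\ge1-2|x^Hz|\ge1/2$.

Now let $\lambda\le4\mu$. The assumptions give $\mu^6\le c\varepsilon^2\le c$, so $\lambda\le\lambda_0$ for small $c$. They also give
$$\mu^2\log M\le\mu^2\big(6\log(1/\mu)+\log\log N\big)=o(\log N).$$
Lemma 8 therefore applies. Using $|t|^3\le t^2+t^4$, we obtain for $z\in\mathcal Z$, $d\in\mathcal D_S$ and $t\ne0$,
$$\frac{G(z+td)-G(z)}{t^2}\ge\frac{\beta\lambda}{|t|}+\big(\tfrac12-o(1)\big)t^2+\kappa-C\mu^2-CM^{-2/5}.\tag{8}$$

If $\lambda\le c_1\varepsilon$, the right side is positive by Lemma 9(a). Otherwise $\mu^2\le(c/c_1^2)^{1/3}\lambda^{2/3}$. By (2) and Lemma 9(b), the right side is then at least
$$\Big[3(\beta^2/4)^{1/3}\big(0.5^{1/3}-0.45^{1/3}\big)-C(c/c_1^2)^{1/3}-o(1)\Big]\lambda^{2/3}.$$
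This is positive for small $c$. Hence every point of $\mathcal Z$ is a CW minimum.

We have shown that, at each $z\in\mathcal Z$ and for each $d\in\mathcal D_S$, the two cubics
$$\lambda\pm p_1+p_2t\pm p_3t^2+p_4t^3$$
are positive on $[0,\infty)$ and have positive leading coefficient. Their coefficients are continuous in $z$, so this remains true on a neighborhood $\mathcal N$ of $\mathcal Z$. Define
$$\Omega=\{z':G(z')<V+\eta,\ |z'_d|<\eta\text{ for all }d\in\mathcal D_S\}.$$
This set is open and contains $\mathcal Z$. By coercivity, it shrinks to $\mathcal Z$ as $\eta\downarrow0$.

For small $\eta$, setting a coordinate $d\in\mathcal D_S$ of any $z'\in\Omega$ to zero produces a point of $\mathcal N$. That point is then the unique minimizer of $G$ on $z'+\mathbb Rd$. Updates along $\mathcal D_0$ leave the coordinates in $\mathcal D_S$ unchanged, and no update increases $G$. This proves (ii) and the last assertion.

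Finally, ${\rm dist}(z',x)\ge1-\eta\sqrt{2K}\ge1/2$ on $\Omega$ for small $\eta$. □

The slope estimate of Lemma 8 does not require $M\le c\mu^{-6}\log N$. Bad *local* minima therefore persist at larger sample sizes.

*Corollary 1:* Assume (5) and $\mu\to0$. Let $\lambda\in(0,1/10]$ be any measurable function of $x$ and $b$. W.h.p., $G$ has a nonzero strict local minimum that vanishes on $S$.

*Proof:* Each $z\in\mathcal Z$ is a strict local minimum among vectors vanishing on $S$, by Lemma 7. By Lemma 8, $|\partial_dF|<\lambda$ near $z$ for all $d\in\mathcal D_S$. So near $z$, setting the entries in $S$ to zero strictly decreases $G$ unless they already vanish. Hence $z$ is a strict local minimum in $\mathbb C^N$.

It is nonzero because, for a fixed $d\in\mathcal D_0$, w.h.p. $G(d/\sqrt2)-G(0)=-\frac18+\lambda/\sqrt2+o(1)<0$. □

## V. Matching Upper Bound

*Theorem 2:* There are absolute constants $c,C>0$ with the following property. Suppose that
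$$\varepsilon/c\le\lambda\le c\min\{\mu^3,\ \mu/\sqrt K\}.\tag{9}$$
Then, w.h.p., every CW minimum $z$ of $G$ satisfies
$${\rm dist}^2(z,x)\le C(\lambda^2K+\varepsilon)\le\mu^2/100.$$
On this event, from any initial value, almost surely every accumulation point of $\ell_1$-RCD satisfies the same bound. A factor $\lambda$ satisfying (9) exists whenever $M\ge c^{-4}(\mu^{-6}+K\mu^{-2})\log N$.

*Proof:* Let $d=e_n$, where $|x_n|=\mu$. We work on the event of Lemma 4 and the events of Lemma 3 for both $x$ and $d$. By Chebyshev's inequality, we may also assume
$$\langle|Ad|^4\rangle=2+O(\varepsilon),\qquad\langle b|Ad|^2\rangle=1+\mu^2+O(\varepsilon).$$

Let $z$ be a CW minimum. Rotate the phase of $x$ so that $\alpha=x^Hz\ge0$. The lemmas remain valid, since a phase rotation changes $\|\cdot\|_1$ by a factor of at most $\sqrt2$. Write
$$h=z-\alpha x,\qquad H=\|h\|,\qquad R'=\|h\|_1,\qquad\sigma=2\|z\|^2-1.$$
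Then $|R-R'|\le\alpha\sqrt{2K}$.

By (4) and (9), $\|Az\|_{(4)}\le C$ and $\varepsilon R\le3c$. Since $\varepsilon\sqrt K\le c^2$, Lemma 4 gives $\|z\|\le C$. Thus $h$ and $z-z_ne_n$ satisfy the size conditions of Lemma 3 with an absolute $C_0$.

*Step 1: a jump along $d$.* Put $\zeta={\rm Re}\,z_n$. Substitute $u=z_nAd+A(z-z_ne_n)$ into (1) and use Lemma 3. Up to errors $O(\varepsilon(1+R))$,
$$p_2=\tfrac12(\sigma-\mu^2)+2\zeta^2,\qquad p_3=2\zeta,\qquad p_4=\tfrac12.$$
Also $|p_1|\le\lambda$. For bounded $t$, coordinate-wise minimality gives
$$0\le2\lambda|t|+\tfrac12(\sigma-\mu^2)t^2+\tfrac12(t^2+2\zeta t)^2+C\varepsilon(1+R)t^2.$$
Let $t$ be a root of $t^2+2\zeta t=\mu^2/2$ of largest modulus. Then $\mu^2/2\le t^2\le C$. Dividing by $t^2/2$ and using (9), we get
$$\sigma\ge\tfrac12\mu^2-6\lambda/\mu-C\varepsilon(1+R)\ge\tfrac14\mu^2-C\varepsilon R.\tag{10}$$
The rest of the proof uses only stationarity.

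*Step 2: the cubic term.* Let $y=Ax$, $P={\rm Re}(y^*Ah)$ and $\Gamma=\langle P|Ah|^2\rangle$. For bounded real $t$, Lemma 3 gives
$$\langle|Ah+ty|^4\rangle-2(H^2+t^2)^2=\langle|Ah|^4\rangle-2H^4+4t\Gamma+O(\varepsilon(1+R')).$$
By Lemma 4, the left side is at least $-C\varepsilon(1+R')$. Take $t=\pm\max\{1,2\alpha\}$. For a large absolute constant $C_1$, the quantity
$$\Delta=\langle|Ah|^4\rangle-2H^4+C_1\varepsilon(1+R')$$
then satisfies
$$|\Gamma|\le\Delta/4,\qquad4\alpha|\Gamma|\le\Delta/2.\tag{11}$$
In particular, $\Delta\ge0$.

*Step 3: stationarity.* We have $|Az|^2-b=(\alpha^2-1)b+2\alpha P+|Ah|^2$. The derivatives of $F$ at $z$ in the directions $h$ and $x$ are therefore
$$\begin{aligned}\partial_hF&=\alpha(\alpha^2-1)\langle bP\rangle+2\alpha^2\langle P^2\rangle+(\alpha^2-1)\langle b|Ah|^2\rangle+3\alpha\Gamma+\langle|Ah|^4\rangle,\\ \partial_xF&=\alpha(\alpha^2-1)\langle b^2\rangle+(3\alpha^2-1)\langle bP\rangle+2\alpha\langle P^2\rangle+\alpha\langle b|Ah|^2\rangle+\Gamma .\end{aligned}$$
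By Lemma 3,
$$\begin{aligned}\partial_hF&=\sigma H^2+\Delta+3\alpha\Gamma+O(\varepsilon(1+R')),\\ \partial_xF&=\alpha(\sigma-1)+\Gamma+O(\varepsilon(1+R')).\end{aligned}\tag{12}$$
Since $h=z$ outside $S$, (3) gives
$$\partial_hF\le-\lambda R'+2\lambda\sqrt{2K}\,H,\qquad|\partial_xF|\le\lambda\sqrt{2K},\qquad\partial_hF+\alpha\partial_xF=-\lambda R.\tag{13}$$
Combine the first relation with (11), (12) and $\varepsilon\le c\lambda$:
$$\sigma H^2+\tfrac12\Delta+\tfrac12\lambda R'\le C\lambda\sqrt K\,H+C\varepsilon.\tag{14}$$
By (10), $\sigma H^2\ge-C\varepsilon(R'+\sqrt K)$. So (14) yields $\Delta+\lambda R'\le C\lambda\sqrt K$, and hence $R\le C\sqrt K$. Now (10) gives $\sigma\ge-1/2$, that is, $\|z\|^2\ge1/4$. The second relation in (13), with (11) and (12), gives
$$\alpha|\sigma-1|\le C\lambda\sqrt K.\tag{15}$$

*Step 4: locating $z$.* Suppose that $\sigma\le1/2$. Then $\alpha\le C\lambda\sqrt K$ by (15). The third relation in (13), with (11) and (12), gives
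$$\sigma\|z\|^2+\lambda R\le\alpha^2+C\varepsilon(1+R+\alpha\sqrt K).$$
By (10), $\sigma\|z\|^2\ge\mu^2/16-C\varepsilon R$. The term $\lambda R$ absorbs the terms in $\varepsilon R$, leaving
$$\mu^2/16\le C(\lambda^2K+\varepsilon)\le2Cc^2\mu^2.$$
This is impossible for small $c$.

Hence $\sigma>1/2$, and (14) gives $H^2\le C(\lambda^2K+\varepsilon)$. Since $\|z\|^2>3/4$, we have $\alpha\ge1/2$. By (15),
$$|\alpha-1|\le|\alpha^2-1|\le H^2+C\lambda\sqrt K.$$
Therefore ${\rm dist}^2(z,x)=(\alpha-1)^2+H^2\le C(\lambda^2K+\varepsilon)$. By (9), this is at most $\mu^2/100$ for small $c$. The assertion on $\ell_1$-RCD follows from Lemma 1. □

*Corollary 2:* Fix $\gamma\in(0,1/4)$, and let $K\le N^{1/4-\gamma}$ and $\mu\le K^{-1/4}$.

(a) If $\max\{K,\log N\}\le M\le c(\gamma)\mu^{-6}\log N$, then for any $\lambda$ as in Theorem 1, w.h.p. CD stays at distance at least $1/2$ from $x$ for a nonempty open set of initial values.

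(b) If $M\ge C\mu^{-6}\log N$, then for a suitable $\lambda$, w.h.p. $\ell_1$-RCD has limiting error at most $\mu/10$, almost surely, from any initial value.

For $\mu=O(K^{-1/2})$, both bounds on $M$ are of order $K^3\log N$.

*Proof:* Since $\mu\ge K^{-1/2}$, in (a) we have $KM\le K^4\log N\le N^{1-\gamma}$ for large $N$. So (5) holds and Theorem 1 applies. Since $\mu\le K^{-1/4}$, we have $K\mu^{-2}\le\mu^{-6}$, and Theorem 2 gives (b). □

*Remark 1:* The sparse signal model simulated in [1] has $\mu\le2/\sqrt K$ and $\min_{n\in S}|x_n|\ge\mu/2$. For such signals, the error bound of Theorem 2 implies that the $K$ largest entries of $z$ identify $S$ exactly. Some error in the values is unavoidable, because (4) shows that $x$ is not stationary for any $\lambda>0$.

*Remark 2:* Theorem 1 applies to both $\ell_1$-CCD and $\ell_1$-RCD. Theorem 2 also covers every convergent run of $\ell_1$-CCD, since its limit is a CW minimum. We do not claim that every cyclic run converges.

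*Remark 3:* Theorem 1 rules out a guarantee from arbitrary initial values. It does not assert that a particular initializer lands in $\Omega$. It also does not cover a factor $\lambda$ tuned by inspecting $A$.

## VI. Conclusion

For flat signals with $K\le N^{1/4-\gamma}$ and noiseless Gaussian measurements, the traps of the $\ell_1$-regularized CD of [1] disappear at a sample size of order $K^3\log N$. Among sample sizes $M\ge\max\{K,\log N\}$, no selection rule, and no regularization factor chosen from the signal and the intensities, lowers this threshold. Above it, exact minimization with a suitable factor escapes strict local minima which, for $K\to\infty$, persist up to $M=N^{1-\gamma}/K$. The threshold for $\mu>K^{-1/4}$ and the behavior from specific initializers are not settled here.
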